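# Extreme Learning to Rank via Nonlinear Dictionaries: An Ordinal Eckart–Young Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization RankSVM serves $T$ users with combinations of $k$ linear basic ranking functions. We ask whether nonlinear basic functions can do better when every user is exactly linear. For squared error on scores, the Eckart–Young theorem says no. For pairwise ranking error we show that they can, and we determine by how much. With Gaussian items and arbitrary users, $O(k\log(T/k))$ linear functions are at least as accurate as any $k$ measurable functions, and this order is necessary, for all $3\le k\le T/3$. To come within a factor $1+\varepsilon$, the number needed is $\Theta(k\log\min\{T/k,1/\varepsilon\})$. At equal size, the linear error can be $\Omega(k)$ times the nonlinear error. However, $2k$ linear functions come within a universal constant factor under every log-concave item distribution.

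## 1. Introduction

A personalized ranking system needs one ranking function per user. Cheng, Davidson and Hsieh (2018) make this affordable with a shared dictionary: user $i$ scores an item $x$ by $v_i^\top U^\top x$, and the $k$ columns of $U$ are the basic ranking functions. They close by suggesting a neural network on the feature side, which would replace $U^\top x$ with a nonlinear map $\phi(x)\in\mathbb R^k$.

Such a network can clearly help when tastes are nonlinear. However, their synthetic experiment points to a less obvious case. There the items are Gaussian and the users are exactly linear, but a dictionary of size 10 is fitted to users spanning 20 dimensions. The only defect of this model is that its dictionary is too small.

This motivates our question: *can nonlinearity compensate for missing rank?* A ranking is unchanged by an increasing transformation of its scores, and each user may have a different transformation. Least squares has no such freedom, so its theory does not settle the matter.

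We make the following contributions.

- For Gaussian items and any users, we construct a linear dictionary of size $O(k\log(T/k))$ that is at least as accurate as every dictionary of size $k$, with no additive or multiplicative loss.
- We prove a matching lower bound. In particular, three nonlinear functions can beat any $c\log T$ linear ones.
- We show that nonlinearity can square the error at equal size. Doubling the linear dictionary reduces this advantage to a constant factor, even for log-concave items.
- We show that only the trivial bound $T$ survives if the item distribution is arbitrary, or if the network is applied to differences of items.

## 2. Related Work

**Low-rank approximation.** By the theorem of Eckart and Young (1936), a best $k$-dimensional subspace for approximating given functions in mean square lies in their span. Linear users therefore have an optimal dictionary that is linear, under any item distribution with finite variance. Bourlard and Kamp (1988) drew the corresponding conclusion for networks with a linear output layer. These are the closest precedents for our question.

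**Multi-task learning.** Evgeniou and Pontil (2004) model each task as a common vector plus an individual deviation. Our lower bound uses users of this form. Maurer et al. (2016) and Aliakbarpour et al. (2024) bound the data needed to compete with the best representation in a given class. We compare the best representations of two classes.

**Dimension of preference models.** Bogomolnaia and Laslier (2007), Thorburn et al. (2023), and Ohsaka and Togashi (2023) limit the rankings that a low-dimensional model can express. Arvanitakis et al. (2026) prove that triplet accuracy can collapse when the dimension is too small. Kamath et al. (2020) and Chornomaz et al. (2024) study approximate versions of sign rank. These works bound what an arbitrary embedding can do. We know of no earlier result that compares it with the best linear embedding in ranking error, for every population of users.

Table 1 summarizes the comparison.

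*Table 1. Linear functions needed, in the worst case, to compete with $k$ nonlinear ones for $T$ linear users.*

| Error | Items | Goal | Number needed |
|---|---|---|---|
| Squared (Eckart–Young) | finite variance | match | $k$ |
| Pairwise | Gaussian | match | $\Theta(k\log(T/k))$ |
| Pairwise | Gaussian | factor $1+\varepsilon$ | $\Theta(k\log\min\{T/k,1/\varepsilon\})$ |
| Pairwise | log-concave | constant factor | more than $k$, at most $2k$ |
| Pairwise | arbitrary | any finite factor | $T$, already for $k=2$ |

## 3. Problem Setting

Items $x,x'$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$. User $i\in\{1,\dots,T\}$ has a unit vector $w_i$ and answers $Y_i=\operatorname{sign}(w_i^\top(x-x'))$. A prediction $B\in[-1,1]$ has error
$$\operatorname{err}_i(B)=\mathbb E(1-BY_i)/2 .$$
A dictionary is a Borel map $\phi:\mathbb R^d\to\mathbb R^k$. With coefficients $v_i\in\mathbb R^k$ it predicts $B_i=\operatorname{sign}(v_i^\top(\phi(x)-\phi(x')))$. Its error is the probability of misordering a pair, with ties counted as one half.

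Write $\mathbb E_i$ for the average over users, and define
$$N_k=\inf_{\phi,\,v_1,\dots,v_T}\mathbb E_i\operatorname{err}_i(B_i).$$
Let $L_k$ be the same infimum over linear dictionaries $\phi(x)=U^\top x$. Then $N_k\le L_k$. The users span a space $\mathcal S$ of dimension $r\le\min(T,d)$, and $L_r=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Both errors are invariant under affine changes of coordinates, so we take Gaussian items to be $N(0,I)$. If $P$ is the orthogonal projection onto the columns of $U$, the best error for user $i$ is then $\ell(w_i^\top Pw_i)$, where
$$\ell(q)=\frac{\arccos\sqrt q}{\pi},\qquad \ell'(q)=-\frac1{2\pi\sqrt{q(1-q)}}.$$

**Naive approaches.** One could replace $\phi$ by its linear regression on $x$. But small ranking error gives no control over the size of the scores, and the dictionary in Theorem 3 has arbitrarily large exponential growth. One could also count the rankings that a dictionary can express at a given accuracy. Counting alone loses constants, so it does not yield an exact inequality $L_K\le N_k$.

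## 4. Proposed Construction

In this section the items are Gaussian. We first relax the projection $P$ to a symmetric operator $0\prec Q\prec I$ on $\mathcal S$, and set
$$q_i=w_i^\top Qw_i,\qquad \Delta=\mathbb E_i\,\ell(q_i),\qquad A=\mathbb E_i\frac{w_iw_i^\top}{\sqrt{q_i(1-q_i)}}.$$
Here $\Delta$ is the relaxed error, and $-A/2\pi$ is its gradient in $Q$. We choose $Q$ by the reverse water-filling rule of rate–distortion theory (Cover and Thomas, 2006), applied to its own gradient.

**Lemma 1.** *For every integer $1\le m<r$ there are $0\prec Q\prec I$ with $\operatorname{tr}Q=m$ and $\gamma>0$ such that*
$$(I-Q)^{1/2}A(I-Q)^{1/2}\preceq\gamma I,\qquad \operatorname{tr}\big(AQ(I-Q)\big)\ge\gamma m/2 .$$

Next we turn $Q$ into a dictionary. We keep its large eigendirections and merge the small ones with random signs, as in CountSketch (Charikar et al., 2002). With a constant factor more functions, this improves strictly on $\Delta$.

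**Lemma 2.** *For $Q$ and $\gamma$ as in Lemma 1, $L_{1153m}\le\Delta-\gamma m/18$.*

The resulting dictionary depends only on the users and on $m$. Lemma 1 uses a fixed-point theorem, and we claim no running time.

## 5. Approximation Analysis

We now show that no dictionary of size $k$ improves on $\Delta$ by much more than $\gamma k$. All proofs are in the appendix.

Take $Q$ from Lemma 1 and extend it by the identity on $\mathcal S^\perp$. Decompose a Gaussian item as
$$x=a+(I-Q)^{1/2}b,$$
where $a\sim N(0,Q)$ and $b\sim N(0,I_{\mathcal S})$ are independent. A predictor that sees only $a$ and $a'$ has optimal error $\Delta$. A *message* is a function $M=M(a,b)$ with finitely many values, and $M'=M(a',b')$. The next lemma says that each bit of a message is worth $O(\gamma)$.

**Lemma 3.** *If $M$ has at most $J$ values, then any predictions $\hat B_i$ that are functions of $(a,M,a',M')$ satisfy*
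$$\mathbb E_i\operatorname{err}_i(\hat B_i)\ge\Delta-13\gamma\log J .$$

Given $a$, every dictionary can be compressed into a short message. The length depends only on the *relative* accuracy, however small $\Delta$ is.

**Lemma 4.** *Let $B_i$ be the predictions of a dictionary of size $k$, and let $0<\eta\le1/e$. There are a message with $\log J\le7k\log(1/\eta)$ and predictions $\hat B_i(a,M,a',M')$ such that*
$$\mathbb E_i\operatorname{err}_i(\hat B_i)\le\mathbb E_i\operatorname{err}_i(B_i)+29\eta\Delta .$$

Together, the four lemmas give our main theorem.

**Theorem 1.** *For Gaussian items, any users, and $1\le k\le r$:*

*(a) $L_K\le N_k$ whenever $K\ge Ck\log(2r/k)$;*

*(b) $L_K\le(1+e^{-cK/k})N_k$ whenever $K\ge Ck$.*

Part (b) involves neither $T$ nor $d$. The relative advantage of nonlinearity vanishes exponentially fast as the linear dictionary grows.

**Comparison at nearly equal size.** A different argument covers $K$ close to $k$ and extends beyond Gaussian items.

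**Theorem 2.** *For any users and $k,m\ge1$:*

*(a) with Gaussian items, $L_{k+m-1}\le C(1+k/m)^3N_k$;*

*(b) with any log-concave item density, $L_{2k}\le CN_k$.*

Thus, for log-concave items, $L_k\asymp k^{-\alpha}$ implies $N_k\asymp k^{-\alpha}$. Nonlinearity cannot change the exponent of a power law in the dictionary size.

## 6. Separation Results

**A common taste with individual deviations.** The logarithm in Theorem 1 is needed for a very simple population.

**Theorem 3.** *Let the items be standard Gaussian in $\mathbb R^{T+1}$, and let $w_i=(e_0+e_i)/\sqrt2$. For $3\le k\le T/3$ and all $K\ge1$,*
$$L_K\ge\frac14-\frac{K}{4T},\qquad N_k\le\frac14-\frac{c\,k\log(T/k)}{T}.$$

The construction uses three functions to let each item name one block of users who dislike it, out of many blocks. This choice carries a logarithmic number of bits. The gain is small in absolute terms, as Theorem 1(b) requires.

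**Corollary 1.** *Let $3\le k\le T/3$ and $0\le\varepsilon\le1/3$. Let $K^*$ be the least $K$ such that $L_K\le(1+\varepsilon)N_k$ for Gaussian items in every dimension and all populations of at most $T$ users. Then*
$$K^*=\Theta\big(k\log\min\{T/k,\,1/\varepsilon\}\big).$$

**Equal size.** With no extra linear functions, the gain can be large.

**Proposition 1.** *For Gaussian items and $T=k+1$ orthonormal users,*
$$L_k\ge\frac1{\pi T},\qquad N_k\le\frac4{T(T+1)}.$$

**Limits of the comparison.** Some assumption on the items is necessary. It also matters that the network scores each item separately. RankSVM is often implemented as a classifier of $x-x'$, and placing the network there changes the answer.

**Proposition 2.** *Let $T\ge3$.*

*(a) There are an item distribution and $T$ linear users with $N_2=0<L_{T-1}$.*

*(b) With Gaussian items, there are $T$ linear users and a map $\phi$ into $\mathbb R^2$ for which predictions $\operatorname{sign}(v_i^\top\phi(x-x'))$ have average error below $L_{T-1}$.*

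## 7. Conclusions

For linear users and Gaussian items, one nonlinear basic ranking function is worth $\Theta(\log(T/k))$ linear ones in the worst case. These results concern the best attainable accuracy, and leave aside the cost of training. Two questions remain. The worst ratio $L_k/N_k$ for Gaussian items lies between orders $k$ and $k^3$, and we have not determined it. Our lower bound also does not cover $k\le2$.

## Appendix

We use three published facts.

**(F1)** (Haussler, 1995.) In a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, every $\epsilon$-separated set in $L^1$ of a probability measure has size at most $e(k+1)(2e/\epsilon)^k$.

**(F2)** If $\theta_i$ are unit vectors, $\alpha_i\ge0$ and $\sum\alpha_i\theta_i\theta_i^\top\preceq I$, then
$$\sum_i\alpha_i\,\mathrm{KL}\big(\theta_i^\top X\,\|\,N(0,1)\big)\le\mathrm{KL}\big(X\,\|\,N(0,I)\big).$$
When the sum equals $I$, this is the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009, Proposition 3.3 of the arXiv version), written relative to Gaussian measure. Otherwise, complete the decomposition and discard the added nonnegative terms.

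**(F3)** Let $f$ be an isotropic log-concave density on $\mathbb R^n$. Then $f\le C^n$ (Klartag and Lehec, 2025). For $n=2$, $f(z)\le Ce^{-c\|z\|}$ (Klivans et al., 2009). For $n=1$, $f\ge c\min(F,1-F)$, where $F$ is the distribution function (Bobkov, 1999). Marginals and convolutions preserve log-concavity.

### A. Proof of Lemma 1

Put $\tau_0=m/(2r)$ and $h_\gamma(\lambda)=\max(\tau_0,1-\gamma/\lambda)$. For $A\succ0$, the trace of $h_\gamma(A)$ falls continuously from $r$ to $m/2$ as $\gamma$ grows, and strictly while it exceeds $m/2$. So a unique $\gamma(A)>0$ gives trace $m$, and it is continuous in $A$.

Consider the continuous map $Q\mapsto h_{\gamma(A)}(A)$, with $A=A(Q)$, on the compact convex set
$$\{Q:\ \tau_0I\preceq Q\preceq(1-\zeta)I,\ \operatorname{tr}Q=m\}.$$
On this set, $\lambda_0I\preceq A\preceq(\tau_0\zeta)^{-1/2}I$, where $\lambda_0>0$ is the least eigenvalue of $\mathbb E_iw_iw_i^\top$ on $\mathcal S$. Some eigenvalue of the image is at most $m/r$, so $\gamma\ge\lambda_0(1-m/r)$. Hence all eigenvalues of the image are at most
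$$\max\big(\tau_0,\ 1-\lambda_0(1-m/r)\sqrt{\tau_0\zeta}\big).$$
For small $\zeta$ this is at most $1-\zeta$, and the set is nonempty. Brouwer's theorem gives a fixed point.

At the fixed point, $A$ and $Q$ commute, with eigenvalues $\lambda_j$ and $\tau_j=h_\gamma(\lambda_j)$. We have $\lambda_j(1-\tau_j)\le\gamma$, with equality whenever $\tau_j>\tau_0$. The $\tau_j$ exceeding $\tau_0$ sum to at least $m/2$. Both claims follow. ∎

### B. Proof of Lemma 2

Work in an eigenbasis $e_j$ of $Q$, and let $t=1152$. Call $j$ large if $\tau_j\ge1/t$. Greedily split the other indices into groups $G$ whose totals $\tau_G$ are below $2/t$, with all but one at least $1/t$.

Using independent random signs $\sigma_j$, let $P$ project onto the span of the large $e_j$ and the unit vectors
$$u_G=\sum_{j\in G}\sigma_j\sqrt{\tau_j/\tau_G}\,e_j.$$
Its rank is at most $tm+1\le1153m$.

Fix a user with coordinates $w(j)$, and write $q=w^\top Qw$. Put
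$$\alpha=\sum_{j\text{ large}}w(j)^2,\qquad\beta=\sum_{j\text{ not large}}\tau_jw(j)^2.$$
Then $w^\top Pw=\alpha+X$, where $X=\sum_G(w^\top u_G)^2$. We have $\mathbb EX\ge576\beta$. The fourth-moment bound for sums of random signs gives $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $\Pr(X\ge288\beta)\ge1/12$.

Let $g(s)=\ell(\alpha)-\ell(\alpha+s)$ on $[0,1-\alpha]$. For $0<\lambda\le1$, the formula for $\ell'$ gives $|\ell'(\alpha+\lambda s)|\le\lambda^{-1/2}|\ell'(\alpha+s)|$. Integrating, $g(\lambda s)\le\sqrt\lambda\,g(s)$. Therefore
$$\mathbb Eg(X)\ge g(288\beta)/12\ge g(2\beta).$$

Put $\nu=w^\top Q(I-Q)w\le q$. Then $q+\nu=\sum(2\tau_j-\tau_j^2)w(j)^2\le\alpha+2\beta$. Also $s(1-s)\le2q(1-q)$ for $s\in[q,q+\nu]$. Since $2\sqrt2\pi<9$,
$$\mathbb E\,\ell(w^\top Pw)\le\ell(q+\nu)\le\ell(q)-\frac{\nu}{9\sqrt{q(1-q)}}.$$
Averaging over users gives at most $\Delta-\operatorname{tr}(AQ(I-Q))/9\le\Delta-\gamma m/18$. Some choice of signs does at least this well. ∎

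### C. Proof of Lemma 3

Put
$$\delta_i=\sqrt{1-q_i},\qquad\kappa_i=\delta_i/\sqrt{q_i},\qquad\theta_i=(I-Q)^{1/2}w_i/\delta_i.$$
Then $\theta_i$ is a unit vector and $w_i^\top x=w_i^\top a+\delta_i\theta_i^\top b$. Lemma 1 and the identity $\ell(q_i)=\arcsin(\delta_i)/\pi$ give
$$\mathbb E_i\,\kappa_i\theta_i\theta_i^\top\preceq\gamma I,\qquad \delta_i/\pi\le\ell(q_i)\le\delta_i/2.\tag{1}$$
Let $u_i=w_i^\top(a-a')/(\sqrt2\delta_i)\sim N(0,\kappa_i^{-2})$. Given $(a,b)$, it is Gaussian with density at most $\kappa_i/\sqrt\pi$.

Fix a user and drop the index. Define
$$p_0=\Pr(Y=1\mid a,a')=\Phi(u),\qquad p=\Pr(Y=1\mid a,M,a',M'),$$
where $\Phi$ is the standard normal distribution function. The prediction $\operatorname{sign}u$ has error $\ell(q)$. The best prediction using the messages is $\operatorname{sign}(p-\frac12)$. It lowers the error by
$$2\,\mathbb E\big[|p-\tfrac12|\,\mathbf 1_Z\big],$$
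where $Z$ is the event that $p$ and $p_0$ lie on opposite sides of $\frac12$.

Let $D=D(a,M)$ be the divergence of the conditional law of $\theta^\top b$ from $N(0,1)$. Define $D'$ likewise, and let $D^*=\max(D,D')$. The two items are independent, so data processing bounds the binary divergence: $\mathrm{kl}(p\|p_0)\le2D^*$.

On $Z$, Pinsker's inequality gives $|p-\frac12|\le\sqrt{D^*}$. Also on $Z$,
$$2D^*\ge\mathrm{kl}(\tfrac12\|p_0)=-\tfrac12\log\big(1-(2\Phi(u)-1)^2\big)\ge u^2/4 .$$
The last step holds because the square $[-|u|,|u|]^2$ contains a disc of Gaussian measure $1-e^{-u^2/2}$.

By symmetry between the items, and then by conditioning on $(a,M)$, the gain is at most
$$4\,\mathbb E\big[\sqrt D\,\mathbf 1\{|u|\le\sqrt{8D}\}\big]\le\frac{8\sqrt8}{\sqrt\pi}\,\kappa\,\mathbb ED\le13\kappa\,\mathbb ED .$$
Now average over users and apply (F2) and (1) to the law of $b$ given $(a,M)$. Since $a$ and $b$ are independent, the expected divergence of that law from $N(0,I_{\mathcal S})$ is $I(b;M\mid a)\le\log J$. The average gain is thus at most $13\gamma\log J$. ∎

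### D. Proof of Lemma 4

Keep the notation of Appendix C. Let $R=2/\sqrt\eta$, $\chi_i=\mathbf 1\{|u_i|\le R\}$ and $\bar\delta=\mathbb E_i\delta_i$. For fixed $a$, define a measure on pairs $(i,x')$ by
$$\nu_a(G)=\mathbb E_i\,\mathbb E[\chi_i\mathbf 1_G(i,x')\mid a].$$
Its total mass is at most $2R\bar\delta$, because
$$\Pr(\chi_i=1\mid a)\le\min(1,2R\kappa_i/\sqrt\pi)\le2R\delta_i .$$
For the last inequality, use $\kappa_i\le\sqrt2\delta_i$ when $\delta_i\le1/\sqrt2$, and the bound $1$ otherwise.

**The message.** Consider the functions $f_p(i,x')=\operatorname{sign}(v_i^\top(p-\phi(x')))$, for $p\in\mathbb R^k$. They are a monotone image of an affine space of dimension at most $k$, so their pseudo-dimension is at most $k$. By (F1) applied to the normalized $\nu_a$, they have an $L^1(\nu_a)$-net of radius $2R\bar\delta\eta^2\le4\eta\bar\delta$ and size
$$J\le e(k+1)(4e/\eta^2)^k\le\eta^{-7k}.$$
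Let $M$ be the index of the first net element nearest to $f_{\phi(x)}$.

This can be done measurably in $a$. Every $\nu_a$ is dominated by the product of the uniform measure and $\mu$. So we may choose each net greedily from one fixed sequence that is dense in the class under that product measure.

**The predictions.** Use the seminorm $\|G\|=\mathbb E_i\mathbb E[\chi_i|G_i|]$. Let $\Pi_1$ and $\Pi_2$ be conditional expectation given $(a,M,a',b')$ and $(a,b,a',M')$, respectively. Both are contractions, since $\chi_i$ depends only on $(a,a')$.

By the choice of net, $B$ is within $4\eta\bar\delta$ of a function fixed by $\Pi_1$. Hence $\|B-\Pi_1B\|\le8\eta\bar\delta$. Exchanging the items gives the same bound for $\Pi_2$, so
$$\|B-\Pi_1\Pi_2B\|\le16\eta\bar\delta.$$
By independence of the items, $\Pi_1\Pi_2B_i$ depends only on $(a,M,a',M')$.

Let $\hat B_i$ equal $\Pi_1\Pi_2B_i$ when $\chi_i=1$, and $\operatorname{sign}u_i$ otherwise. The first case adds at most $8\eta\bar\delta$ to the average error. The second contributes, for user $i$,
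$$\mathbb E\big[\Phi(-|u_i|)\mathbf 1\{|u_i|>R\}\big]\le\tfrac12e^{-R^2/4}\,\mathbb Ee^{-u_i^2/4}=\frac{e^{-1/\eta}\,\delta_i}{2\sqrt{\delta_i^2+q_i/2}}\le\eta\delta_i .$$
The total increase is at most $9\eta\bar\delta\le29\eta\Delta$, by (1). ∎

### E. Proof of Theorem 1

Let $m=\lfloor K/1153\rfloor$ and $\eta=\exp(-m/(3276k))$. For large $C$, either hypothesis gives $m\ge k$ and $\eta\le1/58$. If $m\ge r$, then $L_K=0$. Otherwise, Lemmas 1–4 give
$$L_K\le\Delta-\frac{\gamma m}{18},\qquad N_k\ge(1-29\eta)\Delta-\frac{\gamma m}{36}.\tag{2}$$
Since $1-29\eta\ge\frac12$, we get $(1-29\eta)L_K\le N_k$. Hence $L_K\le(1+58\eta)N_k$, which proves (b).

For (a), taking traces in (1) gives $\Delta\le\mathbb E_i\kappa_i/2\le\gamma r/2$. If $K\ge Ck\log(2r/k)$ with $C$ large, then $\eta\le k/(522r)$. So $29\eta\Delta\le\gamma m/36$, and (2) yields $L_K\le N_k$. ∎

### F. Proof of Theorem 2

Let $n=k+m$, with $m=k$ in part (b).

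**Reductions.** Convolving $\mu$ with a narrow Gaussian changes it arbitrarily little in total variation. So we may assume that $\mu$ has full support, and then change coordinates to make it isotropic, renormalizing the $w_i$.

Fix a dictionary. Replace any zero $v_i$ by a nonzero vector with error at most $\frac12$. Add a small independent Gaussian vector to $\phi(x)$, which breaks ties fairly. Then perturb the $v_i$ so that any $k$ of them are linearly independent. These steps increase the error arbitrarily little. Let $\epsilon_i>0$ be the resulting errors, and let $\epsilon=\mathbb E_i\epsilon_i$.

Let $\Lambda_j$ be the minimum of $\mathbb E_i\operatorname{dist}(w_i,V)$ over subspaces $V$ of dimension at most $j$. By the planar bound in (F3), two linear rankers at angle $\vartheta$ disagree with probability at most $C\vartheta$. Hence $L_j\le C\Lambda_j$, and it suffices to bound $\Lambda_{n-1}$.

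**Step 1: from orders to values.** Put $y_i=w_i^\top x$, with distribution function $F_i$. Let $H_i$ be the increasing bijection of $\mathbb R$ for which $\hat y_i=H_i(v_i^\top\phi)$ has the law of $y_i$. Averaging over the second item shows that $\mathbb E|F_i(\hat y_i)-F_i(y_i)|\le\epsilon_i$.

Both quantiles lie in $[\rho,1-\rho]$ except with probability $4\rho$, and on that range the density is at least $c\rho$. So $d_i=|\hat y_i-y_i|$ satisfies $\Pr(d_i>t)\le4\rho+\epsilon_i/(c\rho t)$. Optimizing $\rho$ gives
$$\Pr(d_i>t)\le C\sqrt{\epsilon_i/t}.\tag{3}$$

**Step 2: many users are accurate at once.** Fix $n$ linearly independent users, labelled $1,\dots,n$. Let $\eta=m/n$ and $\bar h_i=\epsilon_i/\eta^2$. Draw independent tolerances with $\Pr(h_i>t)=(1+t/\bar h_i)^{-2}$, so that $\mathbb Eh_i=\bar h_i$. By (3),
$$\mathbb E\log(1+d_i/\bar h_i)=\int_0^\infty\frac{\Pr(d_i>t)}{\bar h_i+t}\,dt\le C\eta .$$
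In part (a), let $G$ be the sure event. In part (b), let $G$ be the event that the projection of $x$ onto the span of these users has norm at most $2\sqrt n$. Then $\Pr(G)\ge\frac34$. Jensen's inequality, conditionally on $G$, gives
$$\Pr(G,\ d_i\le h_i\text{ for all }i)=\mathbb E\Big[\mathbf 1_G\prod_{i}(1+d_i/\bar h_i)^{-2}\Big]\ge e^{-Cm}.\tag{4}$$

**Step 3: this event has small volume.** Fix $h$. On the event in (4), the polytope
$$\{p\in\mathbb R^k:\ H_i^{-1}(y_i-h_i)\le v_i^\top p\le H_i^{-1}(y_i+h_i)\text{ for all }i\le n\}$$
is nonempty and bounded. Fix a vector $o$ outside the span of any $k-1$ of the $v_i$, and minimize $o^\top p$ over the polytope.

By linear programming duality, there is a set $S$ of $k$ indices with $o=\sum_{i\in S}\alpha_iv_i$, all $\alpha_i\ne0$, and the following property. At the minimizer, the lower constraint is tight when $\alpha_i>0$, and the upper one is tight when $\alpha_i<0$. These signs depend only on $S$, so the minimizer is determined by $S$ and $y_S$. Consequently each $y_i$ with $i\notin S$ lies in an interval of length $2h_i$ determined by $S$ and $y_S$.

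Let $\operatorname{vol}(S)$ be the volume of the parallelepiped spanned by $(w_i)_{i\in S}$. For fixed $S$, this interval event and $G$ occur together with probability at most
$$\Gamma\,\frac{\operatorname{vol}(S)}{\operatorname{vol}([n])}\prod_{i\notin S}2h_i .$$
For Gaussian items we may take $\Gamma=1$, since the conditional covariance of $y_{S^c}$ given $y_S$ has determinant $\operatorname{vol}([n])^2/\operatorname{vol}(S)^2$.

For log-concave items we may take $\Gamma=C^n$. Indeed, the marginal density on the span of the users is at most $C^n$ by (F3). Each slice with $y_S$ fixed has volume at most $\operatorname{vol}(S)\prod_{i\notin S}2h_i/\operatorname{vol}([n])$. The slices range over a $k$-dimensional ball of radius $2\sqrt n$, whose volume is at most $e^{4\pi n}$.

Sum over $S$, average over $h$, and compare with (4):
$$\operatorname{vol}([n])\le e^{Cm}\,\Gamma\sum_{|S|=k}\operatorname{vol}(S)\prod_{i\notin S}\frac{2\epsilon_i}{\eta^2}.\tag{5}$$

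**Step 4: averaging.** Inequality (5) holds trivially for linearly dependent tuples. As in volume sampling (Deshpande et al., 2006), let $V_j$ be the expected volume spanned by $j$ independent uniformly chosen users. Then $V_{j+1}\ge\Lambda_jV_j$. Averaging (5) gives
$$V_k\Lambda_{n-1}^m\le V_n\le e^{Cm}\,\Gamma\binom nm(2\epsilon/\eta^2)^mV_k .$$
If $V_k=0$, then $\Lambda_{n-1}=0$. Otherwise, $\binom nm\le(e/\eta)^m$ gives $\Lambda_{n-1}\le C\Gamma^{1/m}\eta^{-3}\epsilon$. Both parts follow. ∎

### G. Proofs of Theorem 3 and Corollary 1

**Linear dictionaries.** Let $P$ be a projection of rank at most $K$, and suppose that $s\ge1$ users have $q_i=w_i^\top Pw_i>\frac12$. Over these users, $\sum w_iw_i^\top$ has one eigenvalue $(s+1)/2$, and the others are at most $\frac12$. Hence $\sum_i(q_i-\frac12)_+\le K/2$.

Since $\ell$ is decreasing, and concave on $[\frac12,1]$, we have $\ell(q)\ge\frac14-\frac12(q-\frac12)_+$. This proves the bound on $L_K$.

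**A nonlinear dictionary.** Let $g=\lfloor k/3\rfloor$ and $n=\lfloor\sqrt{T/g}\rfloor\ge3$. Form $g$ disjoint groups, each with $n$ blocks of $n$ users. Define $t$ by $\Phi(-t\sqrt n)=1/n$. Gaussian tail bounds give $c\log n/n\le t^2\le1$.

Call a block *low* for $x$ if the mean of its coordinates $x_i$ is at most $-t$. This has probability $1/n$. Within a group, let $j^*(x)\in\{1,\dots,n\}$ be the low block if there is exactly one, and let $j^*(x)=0$ otherwise. Give the users in block $j$ the score
$$s_j(x)=(j-j^*(x))^2e^{\lambda x_0}+e^{\lambda(x_0-t)}.$$
The square is the standard device for representing equality in sign rank three. Expanding it in powers of $j$ shows that each group uses three basic functions.

As $\lambda\to\infty$,
$$\lambda^{-1}\log s_j(x)\to x_0-t\,\mathbf 1\{j^*(x)=j\}.$$
The limit has no ties almost surely, so the errors converge. Users outside the groups take $j=-1$ in the first group. In the limit they rank by $x_0$, with error $\frac14$.

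Fix a user $i$ in block $j$. Let $Z=x_0-x_0'$ and $V=x_i'-x_i$, so that $Y_i=\operatorname{sign}(Z-V)$. Let $I$ and $I'$ indicate $j^*(x)=j$ and $j^*(x')=j$. Each has mean
$$p=\tfrac1n(1-\tfrac1n)^{n-1}\in[\tfrac1{en},\tfrac13].$$
The limiting prediction differs from $\operatorname{sign}Z$ only when $I=1$, $I'=0$ and $0<Z<t$, or in the mirror case. The variable $Z\sim N(0,2)$ is independent of $(V,I,I')$. So the gain over $\frac14$ is
$$2p(1-p)\int_0^t\big(2\Pr(V>z\mid I=1,I'=0)-1\big)\frac{e^{-z^2/4}}{\sqrt{4\pi}}\,dz .$$

Now $x_i$ is its block mean plus an $N(0,1-1/n)$ residual that is independent of all block means. Given $I=1$, the block mean of $x$ is at most $-t$. Given $I'=0$, the block mean of $x'$ stochastically dominates $N(0,1/n)$, because the conditional probability of $I'=0$ is nondecreasing in that mean.

Thus $V$ conditionally dominates $N(t,2-1/n)$, and the probability in the integral is at least $\Phi((t-z)/\sqrt2)$. The gain is at least $cpt^2\ge c\log n/n^2$. Summing over the $gn^2$ grouped users and dividing by $T$ gives at least $cg\log n/T\ge ck\log(T/k)/T$. ∎

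**The corollary.** The upper bound is Theorem 1, or is trivial if $r<k$. For the lower bound, $k$ orthonormal users show that $K^*\ge k$. Now apply Theorem 3 with $T'=\min(T,\lfloor k/\varepsilon\rfloor)\ge3k$ users. The inequality $L_{K^*}\le(1+\varepsilon)N_k\le N_k+\varepsilon/4$ gives
$$4ck\log(T'/k)\le K^*+\varepsilon T'\le2K^*.\qquad∎$$

### H. Proof of Proposition 1

Take $w_i=e_i$. A projection of rank $k=T-1$ has $\sum_i(1-q_i)\ge1$, and $\ell(q)\ge(1-q)/\pi$. This bounds $L_k$.

For $N_k$, start with the scores $(x_1,\dots,x_T)$. If their sum is negative, raise the largest until the sum is zero. If it is positive, lower the smallest. The new scores sum to zero, so they span at most $k$ functions.

A pair with $x_i<x_i'$ can be misordered or tied only if $x_i$ was raised or $x_i'$ was lowered. The first event requires $x_i'$ and $x_i$ to be the largest and second largest of $x_1,\dots,x_T,x_i'$. This has probability $1/(T(T+1))$. The second event has the same bound, and the case $x_i>x_i'$ is symmetric. ∎

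### I. Proof of Proposition 2

Let $\omega_i=(\cos(\pi i/T),\sin(\pi i/T))$.

**(a)** Draw $p\sim N(0,I_2)$, and set $x_i=\exp(\omega_i^\top p)$ and $w_i=e_i$. The dictionary $\phi(x)=p$ has zero error.

For $u\neq0$, the score $u^\top x$ is a nonconstant analytic function of $p$. It therefore has no ties almost surely, and its error is continuous in $u$. If $L_{T-1}=0$, compactness gives linearly dependent unit vectors $u_1,\dots,u_T$, where $u_i$ has zero error for user $i$.

By continuity, $u_i^\top x$ is then constant along lines perpendicular to $\omega_i$. Differentiating along these lines and using the linear independence of the exponentials forces $u_i=\pm e_i$. This contradicts linear dependence.

**(b)** Let $w_i$ be proportional to $(\omega_i,\sigma e_i)\in\mathbb R^{2+T}$, and write $x-x'=(p,z)$. The lines $\omega_i^\perp$ are spaced by the angle $\pi/T$. So every user, except possibly the one whose line is nearest to $p$, has $|\omega_i^\top p|\ge\|p\|/T$.

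Suppose that $\sigma\|z\|<\|p\|/T$. Then all these users answer $\operatorname{sign}(\omega_i^\top p)$. Rotating $p$ to just either side of the nearest line preserves their signs and gives either sign to the remaining user. Choose $\phi(x-x')$ in this way, with $v_i=\omega_i$, so that all $T$ predictions are correct. The error is at most $\Pr(\|p\|\le\sigma T\|z\|)=O_T(\sigma^2)$.

The matrix of the $w_i$ has least singular value at least $\sigma/\sqrt{1+\sigma^2}$. By the Eckart–Young theorem, the distances of the $w_i$ from any subspace of dimension $T-1$ sum to at least this value. Hence
$$L_{T-1}\ge\frac{\sigma}{\pi T\sqrt{1+\sigma^2}},$$
which exceeds $O_T(\sigma^2)$ for small $\sigma$. ∎
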